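# The exact cost of pruning a kernel regularization network

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A regularization network trained on $N$ data has $N$ hidden units. We determine exactly how much its regularized error can grow when only $n$ units are allowed, in the worst case over kernels and data, for every $n$, $N$ and regularization parameter $\gamma$. For normalized kernels, unrestricted $N$ and $(n-1)\gamma\ge1$, the relative growth equals
$$\frac{1}{(n+1)\gamma+2\sqrt{n\gamma(1+\gamma)}}.$$
When $(n-1)\gamma\ge4$, this optimum is attained in expectation by drawing the centers independently and fitting the output weights. In that range no pruning method has a better worst-case guarantee than the plain Nyström method. The result replaces the $O(1/\delta^2)$ units in the randomized pruning theorem of Šámalová and Šámal by the exact number. It extends to all smooth nonnegative losses.

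**Keywords:**
randomized pruning, regularization network, Nyström method, volume sampling, minimax error

Tikhonov regularization in a reproducing kernel Hilbert space $X$ with kernel $k$ asks for the minimizer $f_0$ of
$$\mathcal F(f)=\frac1N\sum_{i=1}^N\big(f(x_i)-y_i\big)^2+\gamma\|f\|_k^2 .$$
This minimizer is a one-hidden-layer network with one unit $k(\cdot,x_i)$ for each data point. Šámalová and Šámal [SS08, Theorem 7.1] pruned it by Maurey's sampling argument [Ps81]. They showed that $n=O(1/\delta^2)$ units suffice for a network $g$ with
$$\sqrt{\mathcal F(g)}\le\sqrt{\mathcal F(f_0)}+\delta. \tag{0.1}$$

Three lines of work bear on this estimate. The first uses sampling or greedy approximation. Zhang [Zh02] and Kůrková and Sanguineti [KS05] bounded the excess $\mathcal F(g)-\mathcal F(f_0)$ in this way, and the rate $O(1/n)$ for fixed $\gamma$ goes back to that period. Refined estimates for greedy algorithms are in [LS24].

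The second is stochastic gradient descent, which adds one center per step and reaches the order $1/(n\gamma)$, see [LSB12]. For support vector classifiers the optimal order of sparsity was found in [CSS13].

The third is the Nyström method [WS01], in which the centers are drawn first and the output weights are fitted afterwards. Its analyses [Ba13, EM15, RCR15] concern prediction risk and profit from fast spectral decay. For uniform sampling they require, in the worst case, $\gamma^{-1}$ centers times a logarithmic factor. Determinantal sampling avoids such logarithms in matrix approximation [DRVW06, GS12, DKM20].

The order $1/(n\gamma)$ is therefore within reach of known methods, and we do not claim it as new. We know of no earlier work that finds the true worst-case loss or shows any pruning method to be exactly optimal. We do both. The main step is to show that, once the output weights are fitted, Maurey's variance is paid only in the stabilizer and not in the data term.

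Section 1 fixes the notation and states the main theorem. Section 2 treats independent sampling, and Section 3 treats volume sampling, which is optimal for all values of the parameters. Section 4 gives the extremal kernels. Section 5 deals with other losses and with centers that serve all labels at once. Section 6 compares the algorithms.

## 1 Regularization Networks

All functions are real. An *$n$-unit network* is a linear combination of at most $n$ functions $k(\cdot,x)$.

Put $\kappa=\frac1N\sum_i k(x_i,x_i)$ and assume $\kappa>0$. Replacing $k$ by $k/\kappa$ and $\gamma$ by $\gamma/\kappa$ leaves $\mathcal F$ unchanged. **We therefore assume $\kappa=1$ throughout.** For a general kernel, read $\gamma/\kappa$ for $\gamma$ in every bound.

Write $k_i=k(\cdot,x_i)$ and $H=\operatorname{span}\{k_1,\dots,k_N\}$. Define $T:\mathbb R^N\to X$ by $Tu=N^{-1/2}\sum_iu_ik_i$, so that $T^*f=N^{-1/2}(f(x_i))_i$. Put
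$$M=T^*T=K/N,\qquad \Sigma=TT^*,$$
where $K$ is the Gram matrix. Let $v_l$ be an orthonormal eigenbasis of $M$, with eigenvalues $\mu_l\ge0$. Then $\sum_l\mu_l=1$. The functions $Tv_l/\sqrt{\mu_l}$ with $\mu_l>0$ form an orthonormal eigenbasis of $\Sigma$ on $H$. We denote the coordinates of $h\in H$ in this basis by $h_l$.

As in [SS08] we use the norm
$$\|h\|_{aux}^2=\frac1N\sum_ih(x_i)^2+\gamma\|h\|_k^2=\langle h,(\Sigma+\gamma)h\rangle_k .$$
For $S\subseteq\{1,\dots,N\}$, let $g_S$ minimize $\mathcal F$ over $\operatorname{span}\{k_i:i\in S\}$.

**Lemma 1.1 (Spectral form of the functional, standard)** *We have $f_0=Tu$ with $u=(M+\gamma)^{-1}y/\sqrt N$. Moreover,*
$$\mathcal F(g)=\mathcal F(f_0)+\|g-f_0\|_{aux}^2,\qquad \mathcal F(f_0)=\sum_l\mathcal F_l,\qquad \mathcal F_l:=\gamma(\mu_l+\gamma)\langle u,v_l\rangle^2. \tag{1.1}$$

**Proof:** We have $\mathcal F(f)=|T^*f-y/\sqrt N|^2+\gamma\|f\|_k^2$. At $f=Tu$ the residual $T^*f-y/\sqrt N$ equals $-\gamma u$, so the gradient vanishes. The value there is $\gamma^2|u|^2+\gamma\langle u,Mu\rangle$. The quadratic part of $\mathcal F$ is $\|\cdot\|_{aux}^2$, which gives the first identity. □

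Our estimates involve two functions. For $1\le n<N\le\infty$ put
$$\rho(\mu,t)=\frac{\mu t}{\gamma\,\big(\mu(\mu+\gamma)+t\big)},\qquad 
\tau_{n,N}(s)=\sup_{n\le r<N}\ \frac{r-n+1}{n}\cdot\frac sr\Big(\frac sr+\gamma\Big), \tag{1.2}$$
where $r$ runs over integers. The function $\rho$ is nondecreasing in $t$. For $\mu,t>0$,
$$\frac1{\rho(\mu,t)}=\frac{\gamma^2}{t}+\frac{\gamma\mu}{t}+\frac\gamma\mu\ \ge\ \frac{\gamma^2}t+\frac{2\gamma}{\sqrt t}. \tag{1.3}$$

Let $R_{n,N}(\gamma)$ be the least number $R$ with the following property: for every kernel and every set of at most $N$ data with $\kappa=1$, some $n$-unit network $g$ satisfies $\mathcal F(g)\le(1+R)\mathcal F(f_0)$. The value $N=\infty$ allows all finite data sets.

**Theorem 1.2 (Exact cost of pruning)** *Let $\gamma>0$ and $1\le n<N\le\infty$.*

*(a) We have*
$$R_{n,N}(\gamma)=\sup_{0<\mu<1}\rho\big(\mu,\tau_{n,N}(1-\mu)\big).$$

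*(b) If $(n-1)\gamma\ge1$, then*
$$R_{n,\infty}(\gamma)=\frac{1}{(n+1)\gamma+2\sqrt{n\gamma(1+\gamma)}}.$$

*(c) Let $S$ consist of $n$ indices drawn independently, index $i$ having probability $k(x_i,x_i)/N$. If $(n-1)\gamma\ge4$, then for every kernel and all data*
$$E\,\mathcal F(g_S)\le\big(1+R_{n,\infty}(\gamma)\big)\,\mathcal F(f_0).$$

For a kernel with constant diagonal, such as the Gaussian, the sampling in (c) is uniform. The proof of the theorem is completed in Section 4.

## 2 Independent Sampling

**Theorem 2.1 (Error of independent centers)** *Let $S$ be drawn as in Theorem 1.2(c). If $(n-1)\gamma\ge4$, then*
$$E\,\mathcal F(g_S)-\mathcal F(f_0)\le\sum_l\rho\Big(\mu_l,\frac{\gamma(1-\mu_l)}n\Big)\,\mathcal F_l. \tag{2.1}$$
*For arbitrary $n$ and $\gamma$, the left-hand side is at most $\mathcal F(f_0)/(n\gamma)$.*

Let $\varphi_1,\varphi_2,\dots$ be independent, each equal to $k_i/\|k_i\|_k$ with probability $\|k_i\|_k^2/N$. These are unit vectors, and $E\langle h,\varphi_j\rangle_k\varphi_j=\Sigma h$. Put $V_j=\operatorname{span}\{\varphi_1,\dots,\varphi_j\}$, with $V_0=\{0\}$, and
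$$D_j(h)=E\min_{g\in V_j}\|h-g\|_{aux}^2 .$$
By (1.1), we have to estimate $D_n(f_0)$.

The first lemma is Maurey's argument with control variates: each sampling error is corrected by the units drawn before it.

**Lemma 2.2 (Sampling with corrections)** *Let $m\ge1$ and $\lambda>0$. Suppose that $\sum_{j=0}^{m-1}D_j(h)\le\lambda m^2\|h\|_k^2$ for all $h\in H$. Then for all $h\in H$,*
$$D_m(h)\le\sum_l\frac{(\mu_l+\gamma)\,t_l}{\mu_l(\mu_l+\gamma)+t_l}\,h_l^2,\qquad t_l=\lambda(1-\mu_l).$$

**Proof:** Fix $w\in H$ and put $\xi_j=\langle w,\varphi_j\rangle_k\varphi_j-\Sigma w$. The $\xi_j$ are independent and identically distributed, with
$$E\xi_j=0,\qquad E\|\xi_j\|_k^2=\langle w,(\Sigma-\Sigma^2)w\rangle_k .$$
Let $P_j$ be the projection onto $V_j$ that is orthogonal for $\|\cdot\|_{aux}$. The function
$$g=\Sigma w+\frac1m\sum_{j=1}^m(I-P_{j-1})\xi_j=\frac1m\sum_{j=1}^m\big(\langle w,\varphi_j\rangle_k\varphi_j-P_{j-1}\xi_j\big)$$
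lies in $V_m$. Since $\xi_j$ is independent of $\varphi_1,\dots,\varphi_{j-1}$, the terms $(I-P_{j-1})\xi_j$ are martingale differences. The $j$-th term has second moment $E\,D_{j-1}(\xi_1)$ in the auxiliary norm. Hence
$$\begin{aligned}D_m(h)&\le\|h-\Sigma w\|_{aux}^2+\frac1{m^2}\,E\sum_{j=0}^{m-1}D_j(\xi_1)\\&\le\sum_l\Big[(\mu_l+\gamma)(h_l-\mu_lw_l)^2+t_l\mu_lw_l^2\Big].\end{aligned}$$
Minimizing over each $w_l$ gives the claim. □

A first bound on the sum of the $D_j$ comes from the randomized Kaczmarz iteration [SV09].

**Lemma 2.3 (Cumulative distance, first estimate)** *For all $m\ge1$ and $h\in H$,*
$$\sum_{j=0}^{m-1}D_j(h)\le(1+m\gamma)\|h\|_k^2 .$$

**Proof:** Put $h^{(0)}=h$ and $h^{(j+1)}=h^{(j)}-\langle h^{(j)},\varphi_{j+1}\rangle_k\varphi_{j+1}$. Then $h-h^{(j)}\in V_j$ and $\|h^{(j)}\|_k\le\|h\|_k$. By the Pythagorean theorem,
$$E\langle h^{(j)},\Sigma h^{(j)}\rangle_k=E\|h^{(j)}\|_k^2-E\|h^{(j+1)}\|_k^2 .$$
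Therefore $D_j(h)\le E\|h^{(j)}\|_k^2-E\|h^{(j+1)}\|_k^2+\gamma\|h\|_k^2$. Sum over $j$. □

The summand $1$ in this estimate comes from the data term. We remove it by feeding Lemma 2.3 into Lemma 2.2.

**Lemma 2.4 (Cumulative distance, final estimate)** *If $(n-1)\gamma\ge4$, then for all $h\in H$,*
$$\sum_{j=0}^{n-1}D_j(h)\le n\gamma\|h\|_k^2 .$$

**Proof:** The quantity $\|\cdot\|_{aux}^2/\gamma$ is nonincreasing in $\gamma$, and hence so is $D_j(h)/\gamma$. We may thus assume $(n-1)\gamma=4$.

For $j\ge1$, Lemma 2.3 allows us to apply Lemma 2.2 with $m=j$ and $\lambda=(1+j\gamma)/j^2$. Using $t_l\le\lambda$ we obtain
$$D_j(h)\le\sum_l\beta_j(\mu_l)h_l^2,\qquad \beta_j(\mu)=\frac{(\mu+\gamma)(1+j\gamma)}{1+j\gamma+j^2\mu(\mu+\gamma)} .$$
This also holds for $j=0$, with equality. We claim that for $0\le j\le n-1$ and $0\le\mu\le1$,
$$\beta_j(\mu)\le\frac{2\gamma(2+n\mu)}{(2+j\mu)\big(2+(j+1)\mu\big)} . \tag{2.2}$$

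Put $\theta=\mu/\gamma$, $p=j\gamma\in[0,4]$ and $q=j\mu=\theta p$. Since $n\mu=\mu+4\theta$, inequality (2.2) divided by $\gamma$ reads
$$\frac{(1+\theta)(1+p)}{1+p+pq+q^2}\le\frac{4+2\mu+8\theta}{(2+q)(2+\mu+q)} .$$
Expanding with $q=\theta p$ gives the identity
$$\begin{aligned}&(4+2\mu+8\theta)(1+p+pq+q^2)-(1+\theta)(1+p)(2+q)(2+\mu+q)\\&\quad=\theta\Big[2(1-\mu)+2(1-q)^2+(q-\mu)(q+7p-p^2)+(4-p)q^2+\mu p(4+q)\Big].\end{aligned}$$
Every term in the bracket is nonnegative. For the third term, note that $q\ge\mu$ if $j\ge1$, while $p=q=0$ if $j=0$. This proves (2.2).

Finally,
$$\sum_{j=0}^{n-1}\frac1{(2+j\mu)(2+(j+1)\mu)}=\frac{n}{2(2+n\mu)} .$$
So $\sum_{j<n}\beta_j(\mu)\le n\gamma$ for every $\mu\in[0,1]$, and the lemma follows. □

**Proof of Theorem 2.1:** The coordinates of $h=f_0$ are $h_l=\sqrt{\mu_l}\,\langle u,v_l\rangle$, so $(\mu_l+\gamma)h_l^2=\mu_l\mathcal F_l/\gamma$. The conclusion of Lemma 2.2 with $m=n$ becomes
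$$D_n(f_0)\le\sum_l\rho\big(\mu_l,\lambda(1-\mu_l)\big)\mathcal F_l .$$
If $(n-1)\gamma\ge4$, Lemma 2.4 permits $\lambda=\gamma/n$, which gives (2.1).

In general Lemma 2.3 permits $\lambda=(1+n\gamma)/n^2$. With $p=n\gamma$, inequality (1.3) then gives
$$\frac1{\rho(\mu,\lambda)}\ge\frac{p^2}{1+p}+\frac{2p}{\sqrt{1+p}}\ge p,$$
which proves the second assertion. □

The corrections in Lemma 2.2 are needed only in the proof. The algorithm itself never computes $f_0$.

**Algorithm 2.5 (Independent centers)**

**Given:** $k$, the data, $\gamma$, $n\le N$

1. Draw $n$ indices independently with probabilities $k(x_i,x_i)/N$. Let $S$ be the set obtained.
2. Let $C$ consist of the columns of $K$ indexed by $S$, and let $K_S$ be the corresponding principal submatrix. Find a solution $w$ of $(C^{\mathsf T}C+\gamma NK_S)w=C^{\mathsf T}y$.

**Output:** $g_S=\sum_{i\in S}w_ik_i$
**Time:** $O(Nn^2)$

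The excess $\mathcal F(g_S)-\mathcal F(f_0)$ is nonnegative. By Markov's inequality, it exceeds $Q$ times the bound of Theorem 2.1 with probability at most $1/Q$.

## 3 Volume Sampling

For small $n\gamma$ independent sampling is not optimal (see Section 6), and we use volume sampling [DRVW06] instead. Let $e_j$ denote the $j$-th elementary symmetric polynomial, with $e_0=1$ and $e_j=0$ for $j<0$. The following expectation formula is known, see [BBC20] and the related formulas in [GS12, DKM20]. We include a short proof.

**Lemma 3.1 (Expected distance under volume sampling)** *Let $A$ be a positive semidefinite $N\times N$ matrix of rank greater than $n$, with orthonormal eigenvectors $v_l$ and eigenvalues $a_l$. For $u\in\mathbb R^N$ put*
$$d_S=\min\{\langle u-u',A(u-u')\rangle:\operatorname{supp}u'\subseteq S\}.$$
*Draw an $n$-element set $S$ with probability proportional to the principal minor $\det A_S$. Then*
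$$E\,d_S=\sum_l\frac{a_lt_l}{a_l+t_l}\langle u,v_l\rangle^2,\qquad t_l=\frac{e_n(a^{(l)})}{e_{n-1}(a^{(l)})},$$
*where $a^{(l)}$ is the list of eigenvalues with $a_l$ omitted.*

**Proof:** Put $B=A^{1/2}$ and consider the linear map
$$z_1\wedge\dots\wedge z_n\ \mapsto\ Bu\wedge Bz_1\wedge\dots\wedge Bz_n .$$
We compute its squared Hilbert–Schmidt norm in two orthonormal bases.

The wedge of the coordinate vectors indexed by $S$ is sent to a vector of squared length $d_S\det A_S$, because volume is base times height. The wedge of the $v_l$, $l\in J$, is sent to a vector of squared length $\big(\prod_{j\in J}a_j\big)\sum_{l\notin J}a_l\langle u,v_l\rangle^2$. Thus
$$\sum_Sd_S\det A_S=\sum_la_l\,e_n(a^{(l)})\langle u,v_l\rangle^2 .$$
Divide by $\sum_S\det A_S=e_n(a)=e_n(a^{(l)})+a_le_{n-1}(a^{(l)})$. □

We shall take $A=M(M+\gamma)$. The trace condition then fixes the sum of the $\mu_l$ and not that of the $a_l$, so the Schur concavity used in [GS12] does not locate the worst spectrum. The next lemma does.

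**Lemma 3.2 (Worst spectrum)** *Let $n<N<\infty$, let $\nu_1,\dots,\nu_{N-1}\ge0$ have sum $s$, and put $a_i=\nu_i(\nu_i+\gamma)$. Then*
$$e_n(a)\le\tau_{n,N}(s)\,e_{n-1}(a).$$

**Proof:** Write $\tau=\tau_{n,N}(s)$ and $\Psi=e_n(a)-\tau e_{n-1}(a)$. Suppose the maximum of $\Psi$ over all admissible $\nu$ is positive. Choose a maximizer with the least number $r$ of nonzero coordinates. Since $e_n(a)>0$, we have $r\ge n$.

Suppose two nonzero coordinates differ, say $\nu_1\ne\nu_2$. Let $e_j'=e_j(a_3,a_4,\dots)$ and $b_j=e'_j-\tau e'_{j-1}$. Then
$$\Psi=b_n+b_{n-1}(a_1+a_2)+b_{n-2}\,a_1a_2 .$$
By Newton's inequalities, the sequence $e'_0,e'_1,\dots$ is log-concave, and once it vanishes it stays zero. So $b_{n-2}<0$ would imply $b_{n-1}\le0$ and $b_n\le0$, contrary to $\Psi>0$. Hence $b_{n-2}\ge0$.

Now vary $\nu_1,\nu_2$ with $\sigma=\nu_1+\nu_2$ fixed. In terms of $P=\nu_1\nu_2\in[0,\sigma^2/4]$,
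$$a_1+a_2=\sigma^2+\gamma\sigma-2P,\qquad a_1a_2=P(P+\gamma\sigma+\gamma^2).$$
Thus $\Psi$ is convex in $P$. It is maximal at an interior point, so it is constant. Taking $P=0$ gives a maximizer with fewer nonzero coordinates, a contradiction.

All nonzero coordinates therefore equal $s/r$. But then
$$\frac{e_n(a)}{e_{n-1}(a)}=\frac{r-n+1}n\cdot\frac sr\Big(\frac sr+\gamma\Big)\le\tau,$$
which contradicts $\Psi>0$. □

**Algorithm 3.3 (Volume sampling in the auxiliary norm)**

**Given:** $k$, the data, $\gamma$, $n<N$

1. If $M$ has rank at most $n$, choose $S$ with $|S|\le n$ so that the $k_i$, $i\in S$, span $H$.
2. Otherwise put $A=M(M+\gamma)$ and draw an $n$-element set $S$ with probability proportional to $\det A_S$.
3. Fit the output weights as in Algorithm 2.5.

**Output:** $g_S$
**Time:** one eigendecomposition and $O(N^3)$ further operations, using the sampler in [KT12]

**Theorem 3.4 (Error of volume sampling)** *The output of Algorithm 3.3 satisfies*
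$$E\,\mathcal F(g_S)-\mathcal F(f_0)\le\sum_l\rho\big(\mu_l,\tau_{n,N}(1-\mu_l)\big)\,\mathcal F_l .$$

**Proof:** In Step 1 we get $g_S=f_0$. In Step 2, note that $\|Tz\|_{aux}^2=\langle z,Az\rangle$. By (1.1), the excess of $g_S$ is the number $d_S$ of Lemma 3.1. Here $a_l=\mu_l(\mu_l+\gamma)$ and $a_l\langle u,v_l\rangle^2=\mu_l\mathcal F_l/\gamma$. Hence
$$E\,\mathcal F(g_S)-\mathcal F(f_0)=\sum_l\rho(\mu_l,t_l)\,\mathcal F_l. \tag{3.2}$$
The eigenvalues of $M$ other than $\mu_l$ sum to $1-\mu_l$, so Lemma 3.2 gives $t_l\le\tau_{n,N}(1-\mu_l)$. □

## 4 Extremal Kernels

Matrices invariant under all permutations are the usual hard examples for column selection [DRVW06]. With constant labels, they show that the coefficient of $\mathcal F_l$ in Theorem 3.4 cannot be lowered at any eigenvalue.

**Theorem 4.1 (Lower bound for all networks)** *Let $r\ge n$, $0<\mu<1$ and $\nu=(1-\mu)/r$. There are a kernel and $r+1$ data, with $k(x_i,x_i)=1$ and $y_i=1$ for all $i$, such that the minimum of $\mathcal F$ over all $n$-unit networks equals*
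$$\big(1+\rho(\mu,t)\big)\mathcal F(f_0),\qquad t=\frac{r-n+1}{n}\,\nu(\nu+\gamma).$$

**Proof:** Take distinct points $x_1,\dots,x_{r+1}$. Put $k(x_i,x_i)=1$ and $k(x_i,x_j)=\mu-\nu$ for $i\ne j$, and let $k$ vanish on all other pairs. The matrix $M$ has eigenvalue $\mu$ on the constant vectors and eigenvalue $\nu$ on their orthogonal complement. So $k$ is a positive semidefinite kernel and $M$ has rank $r+1>n$.

Units centered outside the data vanish, so the best $n$-unit network is $g_S$ for some $n$-element set $S$. By symmetry, $\mathcal F(g_S)$ is the same for all such sets. It therefore equals the expectation in (3.2). Only the constant eigenvector has $\mathcal F_l\ne0$, and for it $t_l=t$. □

When $\mu>\nu$, this Gram matrix is that of a Gaussian kernel at the vertices of a regular simplex. For fixed $\mu$ this holds for all large $r$. Thus, for centers chosen among the data, Gaussian kernels in high dimension already approach the value in Theorem 1.2(b).

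**Proof of Theorem 1.2:** The upper bound in (a) follows from Theorem 3.4, because $\sum_l\mathcal F_l=\mathcal F(f_0)$ and $\tau_{n,N}$ is nondecreasing in $N$. Data sets with at most $n$ points need no pruning. The lower bound follows from Theorem 4.1 by taking the supremum over $\mu$ and $r$.

Suppose $(n-1)\gamma\ge1$. For $0\le s\le1$,
$$\Big(1-\frac{n-1}r\Big)\Big(\frac sr+\gamma\Big)\le\gamma+\frac{s-(n-1)\gamma}{r}\le\gamma,$$
and the left-hand side tends to $\gamma$ as $r\to\infty$. Hence $\tau_{n,\infty}(s)=\gamma s/n$. Together with (a) and (2.1), this proves (c).

It remains to maximize over $\mu$. We have
$$\frac1{\rho\big(\mu,\gamma(1-\mu)/n\big)}=\frac{n(1+\gamma)}{1-\mu}+\frac\gamma\mu-n .$$
By the Cauchy–Schwarz inequality, the minimum over $0<\mu<1$ is
$$\big(\sqrt{n(1+\gamma)}+\sqrt\gamma\big)^2-n=(n+1)\gamma+2\sqrt{n\gamma(1+\gamma)} .$$
This proves (b). □

We can now give the sharp form of Theorem 7.1 of [SS08].

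**Corollary 4.2 (Exact number of units)** *Fix $\gamma$ and a value $\mathcal F(f_0)>0$. For $\delta>0$ put*
$$\varepsilon=\Big(1+\frac{\delta}{\sqrt{\mathcal F(f_0)}}\Big)^2-1,\qquad n^*=\left\lceil\frac{\big(\sqrt{1+1/\varepsilon}-\sqrt{1+\gamma}\big)^2}{\gamma}\right\rceil .$$
*Let $\delta$ be so small that $\varepsilon<1/\gamma$ and $n^*\ge2+1/\gamma$. Then $n^*$ units always suffice for (0.1), and for some kernel and data $n^*-1$ units do not. As $\delta\to0$,*
$$n^*\sim\frac{\sqrt{\mathcal F(f_0)}}{2\gamma\delta}.$$

**Proof:** Inequality (0.1) says that $\mathcal F(g)\le(1+\varepsilon)\mathcal F(f_0)$. For $n\ge n^*-1$, Theorem 1.2(b) gives
$$1+1/R_{n,\infty}=\big(\sqrt{n\gamma}+\sqrt{1+\gamma}\big)^2.$$
Hence $R_{n^*,\infty}\le\varepsilon<R_{n^*-1,\infty}$. Scaling the labels in a bad example produces the prescribed value of $\mathcal F(f_0)$. □

## 5 Other Losses and Other Labels

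### 5.1 Smooth Losses

Consider the more general functional
$$\mathcal F_\ell(f)=\frac1N\sum_i\ell_i(f(x_i))+\gamma\|f\|_k^2.$$
Among smooth losses, the square loss is the hardest to prune.

**Corollary 5.1 (Smooth nonnegative losses)** *Let each $\ell_i$ be nonnegative with a $2$-Lipschitz derivative. Convexity is not required. If $S$ is chosen by Algorithm 3.3, then*
$$E\min_{g\in\operatorname{span}\{k_i:\,i\in S\}}\mathcal F_\ell(g)\le\big(1+R_{n,N}(\gamma)\big)\inf_X\mathcal F_\ell .$$
*If $(n-1)\gamma\ge4$, the same holds for Algorithm 2.5 with $R_{n,\infty}(\gamma)$.*

**Proof:** Fix $f\in X$. Put $s_i=f(x_i)$, $y_i=s_i-\ell_i'(s_i)/2$ and $d_i=\ell_i(s_i)-\ell_i'(s_i)^2/4$. Smoothness gives $\ell_i(s)\le(s-y_i)^2+d_i$, with equality at $s=s_i$. Taking $s=y_i$ shows that $d_i\ge0$.

Let $\mathcal F$ be the quadratic functional with these labels, and let $d$ be the mean of the $d_i$. Then $\mathcal F_\ell\le\mathcal F+d$, with equality at $f$. Neither algorithm uses the labels to choose $S$. With $R$ the relevant constant, we get
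$$E\,\mathcal F_\ell(g_S)\le(1+R)\mathcal F(f)+d\le(1+R)\mathcal F_\ell(f).\qquad □$$

### 5.2 One Set of Centers for All Labels

So far each guarantee has concerned one vector of labels. A single set of centers can also serve all labels and all $\gamma$. We use the barrier method of Spielman and Srivastava [SpSr12]. Closely related spectral bounds for column selection are in [CXX24], and we claim no originality for the technique.

**Lemma 5.2 (Deterministic choice of centers)** *For $n<N$ there is an $n$-element set $S$ such that every $h\in X$ vanishing at the points $x_i$, $i\in S$, satisfies*
$$\frac1N\sum_ih(x_i)^2\le\frac{\|h\|_k^2}{n+1}.$$

**Proof:** First let $M$ be invertible and put $W=M^{-1}$. For $0\le j\le n$ we construct sets $J_j$ of size $N-j$ such that $W_{J_j}-jI$ is positive definite and its inverse has trace at most $1$. For $j=0$ take all indices.

Let $j<n$. Since $|J_j|\ge2$, all eigenvalues of $W_{J_j}-jI$ exceed $1$. So $G=(W_{J_j}-(j+1)I)^{-1}$ has positive eigenvalues $\eta_l$, and $\sum_l\eta_l/(1+\eta_l)\le1$. The Cauchy–Schwarz inequality gives $(\operatorname{tr}G)^2\le\operatorname{tr}G+\operatorname{tr}G^2$. Hence some $i\in J_j$ satisfies
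$$\frac{(G^2)_{ii}}{G_{ii}}\ge\frac{\operatorname{tr}G^2}{\operatorname{tr}G}\ge\operatorname{tr}G-1 .$$
Put $J_{j+1}=J_j\setminus\{i\}$. The inverse of $W_{J_{j+1}}-(j+1)I$ is the Schur complement of $G_{ii}$ in $G$. Its trace is $\operatorname{tr}G-(G^2)_{ii}/G_{ii}\le1$, as required.

At the end, all eigenvalues of $W_{J_n}$ are at least $n+1$. Let $S$ be the complement of $J_n$. For $h$ as in the statement, $z=T^*h$ is supported on $J_n$, so
$$(n+1)|z|^2\le\langle z,M^{-1}z\rangle\le\|h\|_k^2 .$$

If $M$ is singular, use $(M+\alpha I)/(1+N\alpha)$ in its place. This gives the last bound with an extra factor $1+N\alpha$. Let $\alpha\to0$ along a sequence on which $S$ is constant. □

**Theorem 5.3 (Universal centers)** *The set $S$ of Lemma 5.2 has the following properties for every $\gamma>0$.*

*(a) For all labels,*
$$\mathcal F(g_S)\le\Big(1+\frac1{(n+1)\gamma}\Big)\mathcal F(f_0).$$
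*No smaller factor can be guaranteed by one set for all labels.*

*(b) For all $L$-Lipschitz losses $\ell_i$, some network with centers in $S$ satisfies*
$$\mathcal F_\ell(g)\le\min_X\mathcal F_\ell+\frac{L^2}{4\gamma(n+1)}.$$
*Even with centers adapted to the losses, no bound below $L^2/\big(4\gamma(1+\sqrt n)^2\big)$ holds in general.*

**Proof:** Write the minimizer as $g+h$, where $g$ is its orthogonal projection in $X$ onto $\operatorname{span}\{k_i:i\in S\}$. Lemma 5.2 applies to $h$, and dropping $h$ lowers the stabilizer by $\gamma\|h\|_k^2$.

(a) Let $\mathcal E$ denote the data term. By the triangle and Cauchy–Schwarz inequalities,
$$\mathcal E(g)\le\Big(\sqrt{\mathcal E(f_0)}+\frac{\|h\|_k}{\sqrt{n+1}}\Big)^2\le\Big(1+\frac1{(n+1)\gamma}\Big)\big(\mathcal E(f_0)+\gamma\|h\|_k^2\big).$$
Adding $\gamma\|g\|_k^2$ gives the bound. For sharpness take $N=n+1$ and $K=I$, and let $y$ be the indicator of a point outside $S$. Then $\mathcal F(g_S)=1/N$ and $\mathcal F(f_0)=\gamma/(1+\gamma N)$.

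(b) The excess of $g$ is at most
$$\frac{L\|h\|_k}{\sqrt{n+1}}-\gamma\|h\|_k^2\le\frac{L^2}{4\gamma(n+1)}.$$
For the lower bound take $\ell_i(s)=-Ls$ and the kernel of Theorem 4.1. The least excess on a set $S$ is $L^2/(4\gamma)$ times the squared distance in $X$ from $\frac1N\sum_ik_i$ to $\operatorname{span}\{k_i:i\in S\}$. By symmetry and Lemma 3.1 with $A=M$, this squared distance is $\mu t/(\mu+t)$, where $t=(r-n+1)\nu/n$. For $\mu=1/(1+\sqrt n)$ it tends to $(1+\sqrt n)^{-2}$ as $r\to\infty$. □

## 6 Comparison of the Algorithms

In this section $k(x_i,x_i)=1$ for all $i$. Table 6.1 lists the worst-case relative excess $\mathcal F(g)/\mathcal F(f_0)-1$, taken in expectation for the randomized methods.

| Method | Worst-case relative excess | Range |
|---|---|---|
| Sampling with fixed weights [SS08] | $(1+\gamma)/(n\gamma^2)$ | all $n,\gamma$ |
| One set for all labels (Theorem 5.3) | $1/((n+1)\gamma)$ | all $n,\gamma$ |
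| Independent centers (Algorithm 2.5) | $R_{n,\infty}(\gamma)$ | $(n-1)\gamma\ge4$ |
| Volume sampling (Algorithm 3.3) | $R_{n,N}(\gamma)$ | all $n,N,\gamma$ |

Table 6.1: Exact worst cases of four pruning methods.

**Fixed vs. fitted weights** Write $f_0=\sum_ic_ik_i$. Since $f_0$ need not lie in the convex hull of the $k_i$, we read the construction of [SS08] with signs and a scale. Index $i$ is drawn with probability $|c_i|/\|c\|_1$ and receives the weight $\operatorname{sgn}(c_i)\|c\|_1/n$.

We have $\|c\|_1^2\le|u|^2\le\mathcal F(f_0)/\gamma^2$ and $\|k_i\|_{aux}^2\le1+\gamma$. So (1.1) bounds the expected relative excess by $(1+\gamma)/(n\gamma^2)$. Equality holds for two points with $k_1=k_2$ and labels $\pm1$. Each of the other three methods improves on this by a factor of at least $1+1/\gamma$.

**Independent vs. volume sampling** Some lower bound on $n\gamma$ is necessary in Theorem 1.2(c). Let $(n-1)\gamma=1$, and take $n$ data with $K=I$ and $y_i=1$. Independent sampling misses each point with probability $(1-1/n)^n$. Its expected relative excess is $(1-1/n)^n/(n\gamma)$, which tends to $1/e$. The optimum $R_{n,\infty}$ tends to $1/3$. Thus the constant $4$ cannot be replaced by $1$.

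## 7 Conclusion

The worst-case cost of pruning a regularization network to $n$ units is given exactly by Theorem 1.2. Volume sampling attains it for all values of the parameters. For $(n-1)\gamma\ge4$ and unrestricted $N$, independent sampling attains it as well. In that range, knowledge of the labels, of the trained network and of the off-diagonal kernel values gives no worst-case advantage in choosing the centers.

Two questions remain open. We have not found the least constant that can replace $4$ in Theorem 1.2(c). For Lipschitz losses, Theorem 5.3(b) determines the leading term $L^2/(4\gamma n)$ but not the exact value.
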